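# Which Points Can Reinforcement Learning Reach? An Exact Criterion That Includes the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every finite game with positive payoffs bounded away from zero and infinity, we give a necessary and sufficient condition for reinforcement learning, started from positive propensities, to converge with positive probability to a point of a given Borel set. No genericity is assumed, and the set may lie on the boundary, where the noise degenerates. For the Erev–Roth model, the condition is that a set of initial conditions of positive Lebesgue measure converges to such points, under a replicator equation that includes the players' learning speeds as variables. For Arthur's normalised model the corresponding criterion is false. Lower-dimensional faces also count, provided that each player who drops a strategy passes an explicit summability test. In generic games, Arthur's model therefore reaches exactly those pure profiles at which every player either plays a best reply or earns more than the normalising constant. We also show that the adjusted replicator dynamics can predict the wrong limit for the Erev–Roth model.

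*Journal of Economic Literature* classification numbers: C72, C73, D83

Keywords: Learning in games, reinforcement learning, stochastic approximation, replicator dynamics, basins of attraction.

## 1 Introduction

A theory of learning in games ought to say where learning can end. For the reinforcement models of Erev and Roth (1998) and Arthur (1993), the usual approach is to replace the random process by its mean differential equation, a form of the replicator dynamics. Stochastic approximation supports this step in two cases. An attractor that the process can approach is reached with positive probability (Benaïm, 1999). A linearly unstable rest point is avoided if there is enough noise in the unstable directions (Pemantle, 1990; Brandière, 1998; Raimond and Tarrès, 2023).

Hopkins and Posch (2005) pointed out that the noise condition can fail on the boundary of the strategy space, and that the failure matters. Arthur's model can converge to a profile that is not a Nash equilibrium (Posch, 1997). For the Erev–Roth model, they proved that any given non-Nash point is a limit with probability zero, and that the same holds for an equilibrium that is linearly unstable under the adjusted replicator dynamics. Beggs (2005) obtained related results for dominated strategies and constant-sum games.

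Two questions remain. The first is what happens at equilibria that are not linearly unstable. Only strict equilibria are linearly stable, so linearisation does not settle the others, which include matching pennies and the equilibrium components of extensive-form games. The second is exactly when the boundary creates limits that the differential equation would not lead one to expect. Answers to this have been given for special cases, notably 2×2 games (Posch, 1997) and a two-armed bandit algorithm (Lamberton, Pagès and Tarrès, 2004).

Theorem 1 answers both questions in terms of the differential equation alone, for both models and every finite game with payoffs in a compact subinterval of $(0,\infty)$. The possible limits of the Erev–Roth process are those of Lebesgue-typical interior solutions. What counts is therefore a basin of positive measure, as in Milnor (1985). In Arthur's model one must add the typical solutions on those faces where the missing strategies can be abandoned for ever. It follows that, in both models, attainability does not depend on the initial propensities, and depends on the payoff distributions only through their means. The theorem describes the paths that converge. It does not say that all paths do.

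The proof borrows several ideas. Attaching a deterministic solution to a random path is the shadowing method of Benaïm and Hirsch (1996) and Benaïm (1999), applied to degenerate equilibria in Benaïm (2016). Obtaining a density from short-run Gaussian approximations is in the spirit of Fournier and Printems (2010) and Debussche and Romito (2014). The possibility that a strategy is never tried again is the mechanism studied by Posch (1997) and Lamberton et al. (2004). Our main task is to identify the null sets of the law of the shadowing solution, even though the increments may be discrete and their variance vanishes in some directions.

Section 2 describes the models, Section 3 proves the theorem, and Section 4 evaluates the criterion in three settings.

## 2 The Problem at the Boundary

There are $N\ge1$ players with finite strategy sets $S^i$, and $S=\prod_iS^i$. In period $n\ge1$ the profile $s$ pays player $i$ a random amount $U^i_n(s)\in[M_0,M_1]$ with mean $u^i(s)$, where $0<M_0\le M_1<\infty$. The payoff arrays are independent across periods and independent of the players' randomisations.

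Let $\Delta$ be the set of mixed profiles. At $x\in\Delta$, player $i$ has expected payoff $u^i(x)$, and her strategy $j$ earns $u^i_j(x)$. A *face* is a product $F=\prod_iF^i$ of nonempty sets $F^i\subset S^i$, and $\Delta(F)$ is the set of profiles supported on it. We omit the player index when it is clear.

Player $i$ has positive propensities $q^i_{jn}$ with sum $Q^i_n$. She chooses $j$ with probability $x^i_{jn}=q^i_{jn}/Q^i_n$, independently of the others. Let $U^i_n$ be her realised payoff, and let $\sigma^i_{jn}$ equal $U^i_n$ if she chose $j$ and zero otherwise. In both models

$$x^i_{j,n+1}=\frac{Q^i_nx^i_{jn}+\sigma^i_{jn}}{Q^i_n+U^i_n}.\tag{1}$$

The Erev–Roth (ER) model and Arthur's model differ only in the totals:

$$Q^i_{n+1}=Q^i_n+U^i_n\quad\text{(ER)},\qquad Q^i_n=Cn\quad\text{(Arthur)},\tag{2}$$

where $C>0$. Put $Y^i_n=Q^i_n/n$. On the time scale $t=\log n$, the mean motion of the ER model is

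$$\dot x^i_j=\frac{x^i_j\,(u^i_j(x)-u^i(x))}{Y^i},\qquad \dot Y^i=u^i(x)-Y^i.\tag{3}$$

This is the system of Hopkins and Posch (2005), with $Y^i$ the reciprocal of their $\mu^i$. Replacing $Y^i$ by $u^i(x)$ gives the adjusted replicator dynamics. The mean motion of Arthur's model is the standard replicator dynamics

$$\dot x^i_j=x^i_j\,(u^i_j(x)-u^i(x))/C.\tag{4}$$

To see the difficulty, consider the following prisoner's dilemma.

| | Cooperate | Defect |
|---|---|---|
| **Cooperate** | 3, 3 | 1, 4 |
| **Defect** | 4, 1 | 2, 2 |

Every interior solution of (3) or (4) tends to mutual defection. Suppose, however, that both players keep cooperating. In the ER model the probability of defecting then falls like $1/n$. This is not summable, so someone eventually defects. In Arthur's model it falls like $n^{-3/C}$, and for $C<3$ cooperation can last for ever. A general criterion must therefore keep track of which strategies can be abandoned.

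It must also handle strategies that are never abandoned, but whose probabilities tend to zero slowly because they are best replies to the limit. Both the linearised drift and the noise vanish in these directions.

## 3 The Main Result

It is convenient to treat properties of a convergent path that are finer than the location of its limit.

**Definition 1** *A long-run property is a Borel set $\mathcal P$ of convergent sequences in $\Delta$ that is closed under small perturbations in this sense: if $(x_n)\in\mathcal P$ and $|x_n'-x_n|=O(n^{-c})$ for some $c>0$, then $(x_n')\in\mathcal P$. A solution of (3) or (4) has the property if $(x(\log n))_{n\ge1}\in\mathcal P$.*

We say that $\mathcal P$ *has positive measure on the face $F$* if the initial conditions in the relative interior of $\Delta(F)$ whose solutions have $\mathcal P$ form a set of positive Lebesgue measure. Measure is taken in the dimension of the face, and a zero-dimensional space has measure one. For (3), the initial condition also includes $Y(0)\in(0,\infty)^N$.

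**Definition 2** *Let $\mathcal A_F$ be the set of sequences in $\Delta$ such that, for every player $i$ with $F^i\ne S^i$,*

$$\sum_{n}\exp\Big(-\sum_{k<n}\frac{u^i(x_k)}{Ck}\Big)<\infty.\tag{5}$$

If $x_n\to\bar x$, then (5) holds when $u^i(\bar x)>C$ and fails when $u^i(\bar x)<C$. If $\mathcal P$ is a long-run property, so is $\mathcal P\cap\mathcal A_F$.

**Theorem 1** *Take any game as in Section 2, any positive initial propensities and any long-run property $\mathcal P$.*

*A) In the ER model, $\Pr((x_n)\in\mathcal P)>0$ if and only if $\mathcal P$ has positive measure on $S$ under (3).*

*B) In Arthur's model with any $C>0$, $\Pr((x_n)\in\mathcal P)>0$ if and only if there is a face $F$ such that $\mathcal P\cap\mathcal A_F$ has positive measure on $F$ under (4).*

The leading example of $\mathcal P$ is convergence to a point of a given Borel set. We call a point *attainable* if the process converges to it with positive probability.

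The proof occupies the rest of the section. We write $\mathcal F_n$ for the history before play in period $n$, and $\lesssim$ for inequality up to a constant factor that does not depend on time.

The first step isolates abandonment. Let $\Pr^{F,\nu}$ be the law of the process in which, from period $\nu$ on, player $i$ draws her strategy from $\hat x^i_n$, the distribution $x^i_n$ conditioned on $F^i$. Rules (1) and (2) are unchanged.

**Lemma 1** *Restrict $\Pr$ to the event that only strategies in $F$ are used from period $\nu$ on. This measure has a density $D$ with respect to $\Pr^{F,\nu}$. In the ER model, $D=0$ unless $F=S$. In Arthur's model, almost surely, $D>0$ if and only if $(x_n)\in\mathcal A_F$.*

**Proof:** Comparing the two laws over a finite horizon and letting the horizon grow gives $D=\prod_{n\ge\nu}\prod_ix^i_n(F^i)$. So $D>0$ exactly when $\sum_n(1-x^i_n(F^i))<\infty$ for each $i$. Under $\Pr^{F,\nu}$,

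$$1-x^i_n(F^i)=(1-x^i_\nu(F^i))\prod_{\nu\le k<n}(1+U^i_k/Q^i_k)^{-1}.$$

In the ER model the product is $Q^i_\nu/Q^i_n$, which is not summable.

In Arthur's model the product decays at least as fast as a negative power of $n$, and hence so does $|\hat x_n-x_n|$. The martingale $\sum_k(U^i_k-u^i(\hat x_k))/k$ converges. The product is therefore asymptotic to a positive multiple of the $n$th term of (5). ∎

**Proposition 1** *Let $F$ be a face, with $F=S$ in the ER model, and let $\mathcal P$ be a long-run property.*

*(i) If $\mathcal P$ has measure zero on $F$, then for every $\nu$,*
$$\Pr{}^{F,\nu}\big((x_n)\in\mathcal P\text{ and all strategies in }F\text{ are used infinitely often}\big)=0.$$

*(ii) If $\mathcal P$ has positive measure on $F$, then $\Pr^{F,\nu}((x_n)\in\mathcal P)>0$ for some $\nu$.*

**Proof of Theorem 1:** Suppose that $\mathcal P$ has positive probability. Then for some $F$ and $\nu$ there is positive probability that $\mathcal P$ holds, that all strategies in $F$ are used infinitely often, and that no other is used from period $\nu$ on. By Lemma 1, $F=S$ in the ER model, and in Arthur's model the intersection of this event with $\mathcal A_F$ has positive $\Pr^{F,\nu}$-probability. Now apply (i), to $\mathcal P$ in the first case and to $\mathcal P\cap\mathcal A_F$ in the second. The converse follows from (ii) and Lemma 1 in the same way. ∎

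It remains to prove Proposition 1, so we now work under $\Pr^{F,\nu}$ in periods $n\ge\nu$. The state is $X=(x,Y)$ in the ER model. In Arthur's model it is $X=x$, and $Y^i$ stands for $C$. By (1) and (2),

$$X_{n+1}=X_n+\frac{f(X_n)+\xi_n}{n}+O(n^{-2}),\tag{6}$$

where $\xi_n$ is bounded and $E[\xi_n\mid\mathcal F_n]=0$. The $Y$-components of $f$ are those in (3). The others are

$$f_j(X)=\frac{\hat x_ju^i_j(\hat x)-x_ju^i(\hat x)}{Y^i}=x_j\lambda_j(X).$$

These formulas define smooth functions near $\Delta(F)$ in the ambient affine space. On $\Delta(F)$ the field $f$ agrees with (3) or (4). There $\lambda_j=(u^i_j-u^i)/Y^i$ for $j\in F^i$, and $\lambda_j=-u^i/Y^i$ otherwise.

**Lemma 2** *Almost surely, if $x_n$ converges, then $X_n$ converges to a rest point $\bar X$ of $f$ with $\bar x\in\Delta(F)$. Moreover,*

$$\log x_{jn}/\log n\to\lambda_j(\bar X)\tag{7}$$

*for each $j$ that is used infinitely often and has $\lambda_j(\bar X)>-1$.*

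**Proof:** The probabilities of strategies outside $F$ tend to zero, as in Lemma 1. In the ER model $Y_n\to u(\bar x)$ by the martingale strong law. Since $\sum\xi_n/n$ converges, (6) gives $f(\bar X)=0$.

Put $\zeta_n=nx_{jn}$. By (1), its increments are bounded, with conditional mean $x_{jn}(1+\lambda_j(X_n)+O(1/n))$ and conditional second moment $O(x_{jn})$. Fix a rational $c>0$, start in a late period, and stop when $1+\lambda_j(X_n)<c$. For small $\theta>0$, before stopping,

$$E[e^{-\theta\zeta_{n+1}}\mid\mathcal F_n]\le e^{-\theta\zeta_n}\big(1-\theta c\,\zeta_n/(2n)\big).$$

If the process is never stopped, then $e^{-\theta\zeta_n}$ converges and $\sum\zeta_ne^{-\theta\zeta_n}/n<\infty$. So $\zeta_n$ tends to $0$ or $\infty$. Each use of $j$ leaves $\zeta_{n+1}$ above a fixed positive constant. Taking a countable union over $c$ and starting periods, we find that $\zeta_n\to\infty$ on the event in the lemma.

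Finally,

$$\log\frac{x_{j,n+1}}{x_{jn}}=\log\Big(1+\frac{\sigma_{jn}}{Y^i_n\zeta_n}\Big)-\log\Big(1+\frac{U^i_n}{nY^i_n}\Big).$$

The two logarithms on the right have conditional means asymptotic to $u^i_j(\bar x)/(n\bar Y^i)$ and $u^i(\bar x)/(n\bar Y^i)$. Eventually they take values in $[0,1]$, so their conditional variances are at most their conditional means. The martingale strong law gives (7). ∎

For a convergent solution in the relative interior of $\Delta(F)$, (7) is immediate for every strategy in $F$. Since $x_j\le1$, all the limits relevant to Proposition 1 satisfy $\lambda_j(\bar X)\le0$ for every $j$. They are thus Nash equilibria of the game restricted to $F$.

Fix such an equilibrium $\bar x$, with $\bar Y=u(\bar x)$ in the ER model. Let $K$ be its support, $\mathbb T$ the tangent space of $\Delta(K)$, and $L=Df(\bar X)$. Each coordinate $x_j$ with $j\notin K$ is a left eigenvector of $L$, with eigenvalue $\lambda_j(\bar X)\le0$. Their common kernel is the sum of $\mathbb T$ and the $Y$-directions. The map $L$ equals $-I$ on the $Y$-directions and induces a map $J$ on $\mathbb T$.

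Each player is indifferent among her strategies in $K$, so the diagonal blocks of $J$ vanish and $J$ has trace zero. Either $J$ has an eigenvalue with positive real part, and we call $\bar X$ *unstable*, or all its eigenvalues have real part zero, and we call $\bar X$ *neutral*.

**Lemma 3** *Let $\ell$ be a linear functional that vanishes on the $Y$-directions but not on $\mathbb T$. There are $c>0$ and two profiles in $K$ such that, for $X_n$ near $\bar X$, $\ell(\xi_n)\ge c$ if the first is played and $\ell(\xi_n)\le-c$ if the second is played. The constant and the neighbourhood are uniform over compact sets of such functionals.*

**Proof:** Let $c^i_j=\ell(e^i_j-\bar x^i)$ for $j\in K^i$, where $e^i_j$ is the $j$th unit vector. These numbers have mean zero under each $\bar x^i$, and are not all zero. At $\bar X$, the profile $s$ gives $\ell(\xi_n)=\sum_iU^i_nc^i_{s^i}/\bar Y^i$. For the first profile let every player maximise $c^i_j$, and for the second let every player minimise it. The claim follows from $U^i_n\ge M_0$ and continuity. ∎

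There may be uncountably many unstable equilibria, so we need to exclude whole neighbourhoods of them.

**Lemma 4** *An unstable $\bar X$ has a neighbourhood in which the process eventually remains with probability zero. The solutions on $F$ that eventually remain there have measure zero.*

**Proof:** Take a $C^3$ local centre-stable manifold (Kelley, 1967), written as a graph over the centre-stable subspace. Let $\zeta(X)$ be the displacement from this graph along the unstable subspace. Then $D\zeta\,f=A(X)\zeta$, where $A$ is continuous and the eigenvalues of $A(\bar X)$ have positive real parts. In a suitable Euclidean norm, $V=|\zeta|^2$ satisfies $DV\,f\ge\lambda V$ near $\bar X$, for some $\lambda>0$.

A solution that stays nearby must have $\zeta=0$. Since $D\zeta(\bar X)$ vanishes on the $Y$-directions but not on $\mathbb T$, the set $\{\zeta=0\}$ is null in the face. So are its preimages under the flow.

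For the process, put $V_n=V(X_n)$ and $Z_n=nV_n+\kappa$. In a small neighbourhood, (6) and Lemma 3 give, for some $c>0$,

$$E[Z_{n+1}-Z_n\mid\mathcal F_n]\ge(1+\lambda)V_n+2c/n,\qquad|Z_{n+1}-Z_n|\lesssim\sqrt{V_n}+1/n.$$

For large $\kappa$ and $n$, Taylor's formula yields

$$E[Z_{n+1}^{-1}\mid\mathcal F_n]\le(1-\alpha_n)Z_n^{-1},\qquad\alpha_n=\frac{(1+\lambda/2)nV_n+c}{nZ_n}.$$

Thus $Z_n^{-1}\prod_{k<n}(1-\alpha_k)^{-1}$, started in a late period and stopped on exit, is a nonnegative supermartingale. It is almost surely bounded. Suppose there is no exit. Since $n\alpha_n$ is bounded away from zero, $Z_n\to\infty$. Then $n\alpha_n\to1+\lambda/2$, so eventually $Z_n\ge n^{1+\lambda/4}$. This contradicts the boundedness of $V$. ∎

From now on $\bar X$ is neutral. Call a strategy $j\notin K$ *tied* if $\lambda_j(\bar X)=0$. Tied strategies belong to $F$. We next separate out the contracting directions in a way that respects the boundary.

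**Lemma 5** *There is a $C^5$ chart $(a,b,y)$ centred at $\bar X$ with the following properties.*

*(i) The vector $b$ has one component $b_j=x_je^{\theta_j(X)}$ for each tied $j$, with $\theta_j$ of class $C^4$. The vector $y$ is affine in $X$, and its components include $x_j$ for every other $j\notin K$.*

*(ii) $Da(\bar X)$ vanishes on the $Y$-directions and maps $\mathbb T$ isomorphically onto the $a$-space.*

*(iii) Along solutions, $z=(a,b)$ obeys an autonomous $C^5$ equation whose eigenvalues at $0$ have real part zero. This equation extends to a complete flow that preserves each hyperplane $b_j=0$.*

*(iv) $\dot y=L_sy+O(|z|^2+|y|^2)$, where the eigenvalues of $L_s$ have negative real parts.*

**Proof:** Choose affine coordinates $(z^0,y)$ that split $L$ into its centre and stable parts. The left eigenvectors $x_j$, $j\notin K$, can be included among them, the tied ones in $z^0$ and the others in $y$. Multiply the nonlinear part of $f$ by a bump function of small support. Each hyperplane $x_j=0$, $j\notin K$, remains invariant.

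We use the invariant foliation theorem (Chow, Lin and Lu, 1991; see also Shilnikov et al., 1998, Chapter 5) in the following form. Suppose the stable eigenvalues have real parts below $-\gamma<0$, and the smooth, compactly supported nonlinearity has a sufficiently small Lipschitz constant. Then:

- The points whose backward orbits are $O(e^{\gamma|t|})$ form an invariant $C^5$ graph over the centre subspace, tangent to it at the origin.
- For each $X$ there is exactly one point of the graph whose forward orbit is within $O(e^{-\gamma t})$ of that of $X$. This point is a $C^5$ function of $X$.

Let $z(X)$ be the $z^0$-coordinate of that point. Then $z$ follows the flow on the graph, and $Dz(\bar X)=Dz^0$.

Apply the same theorem inside the hyperplane $x_j=0$, for a tied $j$. The resulting graph is the part of the full graph that lies in this hyperplane. By uniqueness, $b_j(X)=0$ whenever $x_j=0$. So $b_j/x_j$ extends to a $C^4$ function equal to one at $\bar X$. This proves (i), (iii) and (iv). Finally, the $Y$-directions are stable, $\mathbb T$ contains no nonzero stable vector, and $a$ has the dimension of $\mathbb T$. This gives (ii). ∎

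We measure the tied strategies on a logarithmic scale, setting $w=(a,\log b)$ and $\omega=(w,y)$. Write $\dot w=h(w)$ for the equation in (iii) and $\psi_t$ for its flow. Fix

$$\delta=1/100,\qquad\beta=\min(1,M_0/C),\qquad0<\varepsilon\le\min(\delta/100,\beta/2),$$

with $\beta=1$ in the ER model. Let $\mathcal N_\rho$ be the set where $|a|\le\rho$, $0<b_j\le\rho$ and $|y|\le\rho$. It is convex in $\omega$.

For small $r$, the first two derivatives of $h$ are bounded on $\mathcal N_{4r}$. The columns of $Dh$ that correspond to $\log b$ are $O(r)$. So $Dh$ is within $O(r)$ of a fixed block triangular matrix whose eigenvalues have real part zero. Using adapted Euclidean norms, we may fix $r$ so small that any two solutions in $\mathcal N_{4r}$ satisfy

$$|w(t)-w'(t)|\lesssim e^{\varepsilon|t-t_0|}\,|w(t_0)-w'(t_0)|\tag{8}$$

in both directions of time. For some $\gamma>0$ they also satisfy

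$$\frac{d}{dt}|y-y'|\le-\gamma|y-y'|+|w-w'|,\qquad\frac{d}{dt}|y|\le-\gamma|y|\ \text{ when }|y|\ge r.\tag{9}$$

Square brackets will denote time measured in periods, so that $X[k]=X(\log k)$. For a point $\chi$ of $w$-space, put $\chi[k]=\psi_{\log k}(\chi)$, and likewise for sets. A solution that eventually stays in $\mathcal N_{4r}$ has $w[k]=\chi[k]$ for all large $k$, for a unique $\chi$. We call $\chi$ its *label*.

Define the nested regions

$$\mathcal T^p_k=\{X\in\mathcal N_{pr}:\ b_j\ge k^{-p\varepsilon/3}\text{ for all tied }j\},\qquad0<p\le3.$$

A label is *$n_0$-regular* if $\chi[k]$ satisfies the inequalities on $(a,b)$ in $\mathcal T^1_k$ for all real $k\ge n_0$. It is *regular* if this holds for some $n_0$. By (9), a solution with $w[n_0]=\chi[n_0]$ and $|y[n_0]|\le r$ then lies in $\mathcal T^1_k$ for all $k\ge n_0$. Any two solutions with the same label are within $O(k^{-\gamma})$ of each other.

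For $X_k\in\mathcal T^3_k$, Taylor's formula turns (6) into

$$\omega_{k+1}=\omega_k+\frac{\tilde f(\omega_k)+\tilde\xi_k}{k}+O(k^{-2+2\varepsilon}),\qquad|\tilde\xi_k|\lesssim k^\varepsilon,\tag{10}$$

where $\tilde f$ is the field in the new coordinates and $\tilde\xi_k=D\omega(X_k)\xi_k$. Let $\eta_k$ be the $w$-part of $\tilde\xi_k$, and $\Sigma_k(X_k)$ its conditional covariance. If $r$ is small, there is $c>0$ such that, for states in $\mathcal T^3_k$,

$$\Sigma_k(X)\ge cI,\qquad\|\Sigma_k(X)-\Sigma_k(X')\|\lesssim k^{2\varepsilon}|\omega-\omega'|.\tag{11}$$

The second bound holds because the covariance of $\xi_k$ is Lipschitz in $X$, uniformly in $k$, and $1/x_j=e^{\theta_j-w_j}\lesssim k^\varepsilon$ for tied $j$.

For the first bound, take a unit vector $e$, and note that $e\cdot\eta_k=O(1)$ whenever the profile played lies in $K$. There are two cases.

- Suppose $|e_j|\ge\sqrt{x_j}$ for some tied $j$. With probability of order $x_j$, strategy $j$ is played while the other players stay in $K$. Then $|e\cdot\eta_k|$ is of order $|e_j|/x_j$. So the variance is at least of order $e_j^2/x_j\ge1$.
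- Otherwise all tied components of $e$ are $O(\sqrt r)$. Lemma 3, applied to the $a$-part of $e$ through Lemma 5(ii), gives the bound.

Now fix a late starting period $m\ge\nu$, and let $\tau$ be the first $k\ge m$ with $X_k\notin\mathcal T^3_k$. Let $G$ be an independent random vector with a smooth density supported in the unit ball. Define the smoothed label

$$W_k=\psi_{-\log k}(w_k+k^{-1/2}G).$$

Each $W_k$ has a density.

**Lemma 6** *Let $n\ge m$ and $\tau>n$. With conditional probability at least $1-n^{-1/4}$, the following hold.*

*(i) $|W_k[l]-w_l|\lesssim l^{-1/3}$ whenever $n\le l\le k<\tau$.*

*(ii) If a solution has $X^*[k]\in\mathcal T^2_k$ on $[n,n^{1+\delta}]$ and $|\omega_n-\omega^*[n]|\le n^{-1/3}$, then $|\omega_k-\omega^*[k]|\le n^{-1/4}$ on that interval.*

*(iii) $|y_k|\le2r$ whenever $Hn\le k<\tau$, where $H$ is a constant.*

*Further, almost surely on $\{\tau=\infty\}$, $W_k$ converges to a label $W$, and $|w_k-W[k]|=O(k^{-1/3})$. If $W$ is regular, then $|X_k-X[k]|=O(k^{-c})$ for some $c>0$ and every solution with label $W$.*

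**Proof:** The martingale $\sum_{l\le i<k\wedge\tau}\tilde\xi_i/i$ has variance $O(l^{-1+2\varepsilon})$. Apply Doob's inequality at $l=n,2n,4n,\dots$. Outside an event of probability $O(n^{-1/3+2\varepsilon})$, all these sums are $O(l^{-1/3})$, for every $k\ge l\ge n$. By (10) and Gronwall's inequality, $\omega_k$ is then within $O(l^{-1/3})$ of the solution through $\omega_l$, for $l\le k\le\min(2l,\tau)$.

Add these errors over successive doubling intervals, using (8) and (9). Going backwards to period $l$, their total is at most of order $\sum_{p\ge0}(2^pl)^{-1/3}2^{p\varepsilon}\lesssim l^{-1/3}$. Going forwards over $[n,n^{1+\delta}]$, it is $O(n^{-1/3+\varepsilon})$. By induction, these bounds keep the solutions being compared inside $\mathcal N_{4r}$. In case (ii) they also keep the process inside $\mathcal T^3_k$. This proves (i) and (ii). The second inequality in (9) gives (iii).

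On $\{\tau=\infty\}$, the Borel–Cantelli lemma shows that these estimates almost surely hold from some $n$ on. For $k<k'$, (i) and (8) give $|W_k[n]-W_{k'}[n]|\lesssim k^{-1/3+\varepsilon}$. So $W$ exists, and (i) passes to the limit. By (9), $d_k=|y_k-y[k]|$ satisfies $d_k\le(l/k)^\gamma d_l+O(l^{-1/3})$ for $l\le k\le2l$. This gives the last claim. ∎

The next lemma is the central estimate. Its error bound is uniform over all Borel sets, which allows us to treat basins with no regularity.

**Lemma 7** *Let $n\ge m$ be large, and let $X^*$ be a solution in the state space with $X^*[k]\in\mathcal T^2_k$ on $[n,n^{1+\delta}]$. There is a centred Gaussian vector $\Gamma$, independent of the process and with law depending only on $n$ and $X^*$, such that $cI\le\operatorname{Cov}\Gamma\lesssim n^{2\varepsilon}I$ and the following holds. Suppose that*

$$\tau>n,\qquad|\omega_n-\omega^*[n]|\le n^{-1/3},\qquad|w_n-w^*[n]|\le n^{\delta-1/2}.$$

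*Then for $n^{1+\delta/3}\le k\le n^{1+\delta}$ and every Borel set $A$ of labels,*

$$\big|\Pr(\tau>k,\ W_k\in A\mid\mathcal F_n)-\Pr(w_n+n^{-1/2}\Gamma\in A[n]\mid\mathcal F_n)\big|\le n^{-\delta/8}.$$

**Proof:** All probabilities are conditional on $\mathcal F_n$.

*Step 1: linearising the process.* Put $v_k=\sqrt n\,(w_k-w^*[k])$ and $\Lambda_k=D\psi_{\log(k/n)}(w^*[n])$. By (8), $\|\Lambda_k^{\pm1}\|\lesssim(k/n)^\varepsilon$. Let $\tau'$ be the first $k\ge n$ with $|v_k|>n^{3\delta}$ or $|\omega_k-\omega^*[k]|>n^{-1/4}$. Before $\tau'$ the process is in $\mathcal T^3_k$, and (10) gives

$$v_{k+1}=\Big(I+\frac{Dh(w^*[k])}{k}\Big)v_k+\frac{\sqrt n}{k}\eta_k+O\Big(\frac{|v_k|^2}{k\sqrt n}+\sqrt n\,k^{-2+2\varepsilon}\Big).$$

The matrix multiplying $v_k$ equals $\Lambda_{k+1}\Lambda_k^{-1}+O(k^{-2})$. Hence, for $k\le\min(\tau',n^{1+\delta})$,

$$\Lambda_k^{-1}v_k=v_n+M_k+O(n^{-2/5}),\qquad M_k=\sum_{n\le l<k\wedge\tau'}\frac{\sqrt n}{l}\Lambda_{l+1}^{-1}\eta_l.\tag{12}$$

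The $l$th increment of the martingale $M$ is at most of order

$$\rho_l=n^{-1/2+\varepsilon}(l/n)^{-1+2\varepsilon},\qquad\text{and}\qquad\sum_{l\ge k}\rho_l^2\lesssim n^{2\varepsilon}(k/n)^{-1+4\varepsilon}.\tag{13}$$

By (12), $|v_k|$ can exceed $n^{3\delta}$ only if $|M_k|\ge n^{3\delta-\varepsilon}$. Doob's inequality and Lemma 6(ii) therefore give $\Pr(\tau'\le n^{1+\delta})\lesssim n^{-5\delta}$.

*Step 2: linearising the label.* Within distance $2n^{3\delta-1/2}$ of $w^*[k]$, the map $\psi_{-\log(k/n)}$ has second derivative $O((k/n)^{3\varepsilon})$, by (8) and the second variational equation. So on $\{\tau'>k\}$,

$$\sqrt n\,(W_k[n]-w^*[n])=v_n+M_k+\Theta\,(G+R(G)),\qquad\Theta=(n/k)^{1/2}\Lambda_k^{-1}.$$

Here $\|\Theta^{-1}\|\le n^\delta$, and $R$ is an $\mathcal F_k$-measurable function with $C^1$ norm $O(n^{-1/3})$ on the unit ball. By a change of variables, deleting $R$ alters the law by $O(n^{-1/3})$ in total variation.

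Let $A'=\sqrt n\,(A[n]-w^*[n])$ and $\varphi(v)=\Pr(v+\Theta G\in A')$. We have shown that

$$\Pr(\tau>k,\ W_k\in A)=E\varphi(v_n+M_k)+O(n^{-5\delta}).$$

Differentiating the density of $G$ gives $\|D^p\varphi\|_\infty\lesssim n^{p\delta}$ for $p\le3$, whatever the set $A$.

*Step 3: Gaussian replacement.* Let $g_l$ be independent centred Gaussian vectors with covariances $nl^{-2}\Lambda_{l+1}^{-1}\Sigma_l(X^*[l])\Lambda_{l+1}^{-\top}$. Following Lindeberg's method, replace the increments of $M$ by the $g_l$ one at a time, starting with the last, and expand $\varphi$ at each replacement.

The first-order terms have mean zero. By (11), (13) and the bound on $\tau'$, the differences of the second-order terms total $O(n^{2\delta+2\varepsilon}(n^{-1/4}+n^{-5\delta}))$. The third-order remainders total $O(n^{3\delta}\sum\rho_l^3)=O(n^{3\delta+3\varepsilon-1/2})$. Consequently

$$E\varphi(v_n+M_k)=\Pr\Big(v_n+\sum_{n\le l<k}g_l+\Theta G\in A'\Big)+O(n^{-2\delta}).$$

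*Step 4: removing the dependence on $k$.* Let $\Gamma$ be the sum of the $g_l$ with $l<n^{1+\delta/3}$. The terms with $l<2n$ give $\operatorname{Cov}\Gamma\ge cI$, by (11), and (13) gives the upper bound.

The remaining $g_l$ and $\Theta G$ sum to a vector that is independent of $\Gamma$. By (13) and the bound $\|\Theta\|\lesssim(k/n)^{\varepsilon-1/2}$, its expected norm is $O(n^{-\delta/7})$. Translating $\Gamma$ by a vector $v$ changes its law by $O(|v|)$ in total variation, so this sum may be deleted. The total error is at most $n^{-\delta/8}$ for large $n$. ∎

**Lemma 8** *Let $B$ be a compact set of $n_0$-regular labels. If $m$ is large enough and $k\ge m^{1+2\delta/3}$, then*

$$\big|\Pr(\tau=\infty,\ W\in B\mid\mathcal F_m)-\Pr(\tau>k,\ W_k\in B\mid\mathcal F_m)\big|\lesssim k^{-\delta/10}.$$

*In particular, the first probability is zero if $B$ is null.*

**Proof:** Write $\mu(B)$ and $\mu_k(B)$ for the two probabilities. Let $B_l$ be the set of labels $\chi$ with $\operatorname{dist}(\chi[l],B[l])\le l^{-1/4}$. By (8), such a label satisfies

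$$\operatorname{dist}(\chi[n],B[n])\lesssim l^{-1/4}(l/n)^\varepsilon\le n^{-1/4}\qquad(n_0\le n\le l).\tag{14}$$

Taking $n=n_0$ shows that every neighbourhood of $B$ contains $B_l$ for large $l$.

We claim that $|\mu_k(A)-\mu_{2k}(A)|\lesssim k^{-\delta/10}$ for Borel $A\subset B_l$ and $l\ge2k$. Take $n=\lfloor k^{1/(1+\delta/2)}\rfloor$, so that both $k$ and $2k$ lie in the range of Lemma 7. By Lemma 6(iii), applied in period $\lfloor n/H\rfloor\ge m$, the event $\{\tau>n,\ |y_n|>2r\}$ has probability $O(n^{-1/4})$. On $\{\tau>n,\ |y_n|\le2r\}$ there are two cases.

- If $\operatorname{dist}(w_n,B[n])\le n^{-1/5}$, then by (8) and (9) the solution through $X_n$ can serve as $X^*$ in Lemma 7. The conditional probabilities for $k$ and $2k$ then differ by at most $2n^{-\delta/8}$.
- Otherwise, Lemma 6(i) and (14) show that both conditional probabilities are at most $n^{-1/4}$.

This proves the claim. Summing over doublings gives

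$$|\mu_k(A)-\mu_l(A)|\lesssim k^{-\delta/10}\qquad(l=2^pk,\ A\subset B_l).$$

Now let $p\to\infty$. On $\{\tau=\infty,\ W\in B\}$, Lemma 6 gives $W_l\in B_l$ for all large $l$. By Fatou's lemma,

$$\mu(B)\le\liminf\mu_l(B_l)\le\mu_k(B)+O(k^{-\delta/10}).$$

Conversely, $B$ is closed and $W_l\to W$ on $\{\tau=\infty\}$. Hence

$$\mu(B)\ge\limsup\mu_l(B)\ge\mu_k(B)-O(k^{-\delta/10}).$$

If $B$ is null, then $\mu_k(B)=0$ for every $k$, and so $\mu(B)=0$. ∎

For the converse we must be able to place the process at a chosen point, with an error much smaller than its remaining fluctuations. The next lemma concerns the unrestricted process.

**Lemma 9** *(i) In Arthur's model, let $n$ be large and let all coordinates of $x^*\in\Delta$ be at least $n^{-\beta/2}$. With positive probability, $|x_n-x^*|\lesssim1/n$.*

*(ii) In the ER model, let $X$ solve (3) from period $n_0$ on. For each $n\ge n_0$, with positive probability, $|X_n-X[n]|\lesssim1/n$. The constant is uniform for $Y[n_0]$ in a compact subset of $(0,\infty)^N$.*

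**Proof:** (i) With positive probability, in every period $l<n$ each player chooses some $j$ with $x_{jl}\le x^*_j$. Suppose $j$ was last chosen in period $k-1$, and take $k=1$ if it was never chosen. Then $x_{jk}\le x^*_j+M/k$ for a constant $M\ge1$. Since $1+U_l/(Cl)\ge(1+1/l)^\beta$,

$$x_{jn}\le(x^*_j+M/k)(k/n)^\beta.$$

The right side is convex in $\log k$. Comparing its values at $k=1$ and $k=n$ gives $x_{jn}\le x^*_j+M/n$. This holds for every $j$, and each player's probabilities sum to one, so the claim follows.

(ii) The vector with components $q^i_j(k)=kY^i[k]\,x^i_j[k]$ satisfies

$$dq^i_j/dk=x^i_j\,u^i_j(x).\tag{15}$$

Every profile always has positive probability. So the conditional law of $\sigma_k$ has a support $D_k$ that does not depend on the past. The right side of (15) lies in the convex hull of every $D_k$. Hence $q(n)-q(n_0)$ lies in the sum of the convex hulls of $D_{n_0},\dots,D_{n-1}$.

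The Shapley–Folkman lemma (Starr, 1969) states that such a point is a sum of points of the hulls, of which at most $\sum_i|S^i|$ lie outside the corresponding $D_k$. So $q(n)-q(n_0)$ is within a bounded distance of the support of $q_n-q_{n_0}$. Thus $q_n=q(n)+O(1)$ with positive probability. Divide by $n$. ∎

**Proof of Proposition 1:** By Lemma 2, only limits that are Nash equilibria of the game restricted to $F$ matter. These form a compact set. We may therefore assume that all sequences in $\mathcal P$ have their limits in a small neighbourhood $O$ of one such equilibrium $\bar x$. If it is unstable, Lemma 4 shows that both the probability and the measure are zero.

Suppose it is neutral. Choose $O$ so that the rest points over $O$ have $|a|,|b|,|y|<r/2$ and $\lambda_j>-\varepsilon/6$ for tied $j$. By (7), a solution in the relative interior of $\Delta(F)$ that has $\mathcal P$ eventually lies in $\mathcal T^{1/2}_k$. So does almost every path that has $\mathcal P$ and uses all of $F$ infinitely often.

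Let $B_{\mathcal P}$ be the Borel set of regular labels whose solutions have $\mathcal P$. By (9), it does not matter which solution with a given label is used. We first show that

$$\mathcal P\text{ has positive measure on }F\iff B_{\mathcal P}\text{ has positive measure.}\tag{16}$$

By Lemma 5(i), the relative interior of the face is a product set in the coordinates $(w,y)$. It is cut out by requiring some components of $y$ to be zero and others to be positive. Consider the solutions on it that have $\mathcal P$ and lie in $\mathcal T^1_k$ for all $k\ge n_0$. Their positions in period $n_0$ also form a product set: $w$ ranges over the points $\chi[n_0]$ for $n_0$-regular $\chi\in B_{\mathcal P}$, and $|y|\le r$. Now (16) follows from Fubini's theorem, a countable union over $n_0$, and smoothness of the flow.

One detail needs care in the ER model, where a solution given from period $n_0$ may not extend back to period 1. Equation (15) is autonomous, so $q(k+n_0-1)$ is a solution from period 1. This shift changes $x[k]$ by $O(1/k)$ and multiplies the initial value of $Y$ by $n_0$. It therefore preserves both $\mathcal P$ and positive measure.

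*Part (i).* On the event in question, $\tau=\infty$ for all large starting periods $m$, and $W\in B_{\mathcal P}$ by Lemma 6. By (16), $B_{\mathcal P}$ is null. If the event had positive probability, inner regularity would give some $n_0$ and a compact null set of $n_0$-regular labels that contains $W$ with positive probability. For large $m$ this contradicts Lemma 8.

*Part (ii).* By (16), $B_{\mathcal P}$ contains a compact set $B$ of $n_0$-regular labels with positive measure. Take $n$ large, and tile $w$-space by cubes of side $n^{(\delta-1)/2}$.

Pull the cubes that meet $B[n]$ back to period $n_0$. By (8), each has diameter at most $n^{-2/5}$ throughout. Their images cover $B[n_0]$ and lie in its $n^{-2/5}$-neighbourhood, whose measure tends to that of $B[n_0]$. So $B[n_0]$ fills a proportion $1-o(1)$ of at least one image. The Jacobian of the flow is $\exp\int\operatorname{div}h$, and $\operatorname{div}h$ is Lipschitz, so the Jacobian varies by a factor $1+o(1)$ over that image. Hence $B[n]$ fills at least nine tenths of some cube $\mathcal Q$.

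Fix $y_0$ with $|y_0|\le r$ and with all its components of the form $x_j$ positive. To each $w\in\mathcal Q\cap B[n]$ assign a target state for period $n$.

- In Arthur's model, the target is $(w,y_0)$.
- In the ER model, it is the position of the solution that has $w[n]=w$ and $y[n_0]=y_0$.

By (8) and (9), any two targets are within $n^{-2/5}$ of each other. Let $X^*$ be the solution through one of them, and let $\Gamma$ be the Gaussian vector of Lemma 7.

Let $w$ be uniform on $\mathcal Q$. Since $E|\Gamma|\lesssim n^\varepsilon=o(n^{\delta/2})$, the law of $w+n^{-1/2}\Gamma$ is within $o(1)$ of uniform in total variation. Both points therefore lie in $B[n]$ with probability at least $4/5-o(1)$. So some fixed $w\in\mathcal Q\cap B[n]$ satisfies

$$\Pr(w+n^{-1/2}\Gamma\in B[n])\ge3/4.$$

Take $\nu=m=n$, so that play before period $n$ is unrestricted. By Lemma 9, with positive probability $X_n$ is within $O(1/n)$ of the target assigned to $w$. On this event the hypotheses of Lemma 7 hold, and $\sqrt n\,|w_n-w|\lesssim n^{\varepsilon-1/2}$. Lemmas 7 and 8, with $k=\lfloor n^{1+\delta}\rfloor$, give

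$$\Pr(\tau=\infty,\ W\in B\mid\mathcal F_n)\ge3/4-o(1)>0.$$

By Lemma 6, almost every such path has $\mathcal P$. ∎

## 4 Three Applications

We begin with Arthur's model. Call a game *nondegenerate* if the replicator dynamics have finitely many rest points and, at each of them, no unused strategy earns exactly its owner's expected payoff. Almost all games are nondegenerate, by Harsanyi (1973) applied to each face.

**Proposition 2** *In a nondegenerate game, a point is attainable under Arthur's model if and only if it is a pure profile $s$ at which every player $i$ either plays a best reply or has $u^i(s)>C$.*

**Proof:** Given such a profile, let $F^i=\{s^i\}$ if $u^i(s)>C$, and $F^i=S^i$ otherwise. Then $s$ is a strict equilibrium of the game restricted to $F$, so it attracts a relatively open subset of $\Delta(F)$. Condition (5) holds along these solutions, and Theorem 1 applies.

Conversely, suppose that $\bar x$ is attainable, and let $F$ be a face supplied by Theorem 1. By Lemmas 2 and 4, $\bar x$ is a neutral equilibrium of the restricted game. There are no tied strategies, so $w$ is a local coordinate on $\Delta(K)$. By (16), a set of positive measure in $\Delta(K)$ converges to $\bar x$.

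In the coordinates given by logarithms of probability ratios, (4) has zero divergence on $\Delta(K)$ (see Hofbauer and Sigmund, 1998). By Egorov's theorem, a volume-preserving flow cannot send a set of positive measure to a point, unless the dimension is zero. So $\bar x$ is a pure profile $s$, and it is strict within $F$.

Solutions therefore approach $s$ exponentially fast in $t$, and the terms of (5) are of order $n^{-u^i(s)/C}$. A player with a better reply has $F^i\ne S^i$, so she must have $u^i(s)>C$. ∎

The normalising constant thus acts as an aspiration level, and meeting it exactly is not enough. In the prisoner's dilemma of Section 2, mutual cooperation is attainable precisely when $C<3$. In the example that Hopkins and Posch use to contrast the two models, their sufficient condition $C<1$ for convergence to an unstable point is also necessary.

Our second application is to equilibrium components. Let $F$ be a face on which the payoff vector $u(s)$ is constant, such as the set of profiles that produce a given terminal node of an extensive-form game. Let $Z$ be the set of points of $\Delta(F)$ against which every strategy outside $F$ does strictly worse.

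**Proposition 3** *In the ER model, the process converges with positive probability to a point of a Borel set $A\subset Z$ if and only if $A$ has positive Lebesgue measure in $\Delta(F)$.*

**Proof:** Apply the construction of Section 3 to the full game at a point of $Z$. There $J=0$, and the tied strategies are exactly the unused members of $F$. The affine hull of $\Delta(F)\times\{\bar Y\}$ consists of rest points and has the dimension of $z$. So $z$ is a local coordinate on it, and $\dot z=0$ nearby. By (9), a nearby solution converges to the rest point with the same $z$. Labels thus correspond diffeomorphically to limits in the relative interior of $\Delta(F)$. The result follows from (16), Theorem 1 and a countable cover of $Z$. ∎

Consider an ultimatum game like that of Roth and Erev (1995), with a background payoff added to keep all payoffs positive. The proposer chooses from a finite set of offers, each leaving both players a positive share, and the responder chooses a threshold from the same set. For a given offer, let $F$ consist of that offer and the thresholds that accept it. Then $Z$ is a nonempty, relatively open subset of $\Delta(F)$. So every offer is the long-run outcome with positive probability. On $Z$, the responder's limiting strategy has a density that is positive almost everywhere.

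Finally, Hopkins and Posch state their exclusion theorem in terms of the adjusted replicator dynamics. One might hope that these dynamics could replace (3) in Theorem 1. They cannot. Let players 1 and 2 choose $s^1,s^2\in\{-1,1\}$, and let player 3 choose Left or Right, with payoffs

$$u^1=2+s^1s^2,\qquad u^2=2-s^1s^2,\qquad u^3=\begin{cases}10+s^1-6s^2&\text{for Left,}\\10+2s^1-6s^2&\text{for Right.}\end{cases}\tag{17}$$

Let $x^L$ and $x^R$ be the equilibria in which players 1 and 2 mix equally and player 3 chooses Left and Right, respectively.

**Proposition 4** *In game (17), almost every interior solution of the adjusted replicator dynamics converges to $x^L$. The ER process converges to $x^R$ with positive probability, and the probability that it converges to any other limit is zero.*

**Proof:** Let $\alpha_1,\alpha_2$ be the means of $s^1,s^2$. Let $p\in(1,2)$ be one plus the probability of Right, and let $\ell$ be the log odds of Right. In both systems,

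$$\dot\alpha_1=\frac{(1-\alpha_1^2)\alpha_2}{Y^1},\qquad\dot\alpha_2=-\frac{(1-\alpha_2^2)\alpha_1}{Y^2},\qquad\dot\ell=\frac{\alpha_1}{Y^3}.$$

Put $R^2=\alpha_1^2+\alpha_2^2$, and discard the null set where $R=0$.

The function $V=-\frac12\sum_{i=1,2}\log(1-\alpha_i^2)$ satisfies $\dot V=\alpha_1\alpha_2(1/Y^1-1/Y^2)$. Under the adjusted dynamics this equals $-2\alpha_1^2\alpha_2^2/(4-\alpha_1^2\alpha_2^2)$. Under (3) we use a Liapunov function of the kind in Beggs (2005):

$$\frac{d}{dt}\Big(V+\sum_{i=1,2}\big(Y^i/2-\log Y^i\big)\Big)=-\sum_{i=1,2}\frac{(Y^i-2)^2}{2Y^i}.$$

In either case, LaSalle's principle gives $Y^1=Y^2=2$ and $\alpha_1\alpha_2=0$ on the limit set. There the derivative of $\alpha_1\alpha_2$ is $(\alpha_2^2-\alpha_1^2)/2$, which must also vanish. So $R\to0$ and $Y^1,Y^2\to2$.

It follows that $\dot V/V\to0$. Since $V\sim R^2/2$, any solution of $\dot d=-d+O(R^2)$ is itself $O(R^2)$. In particular $Y^1,Y^2=2+O(R^2)$. Hence $|\dot V|\lesssim V^2$, which gives $\int R^2\,dt=\infty$. We also obtain

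$$\dot\alpha_1=\alpha_2/2+O(R^3),\qquad\dot\alpha_2=-\alpha_1/2+O(R^3).\tag{18}$$

In both systems $Y^3=10+A\alpha_1+B\alpha_2+O(R^2)$. For the adjusted dynamics, $(A,B)=(p,-6)$. For (3),

$$(A,B)=\tfrac45\,(p-3,\ -6-p/2).$$

To verify this, use (18) and $\dot p=O(R)$ to see that the error satisfies $\dot d=-d+O(R^2)$. Therefore

$$\dot\ell=\frac{\alpha_1}{10}-\frac{A\alpha_1^2+B\alpha_1\alpha_2}{100}+O(R^3).$$

By (18), up to errors $O(R^3)$,

$$\alpha_1=-2\dot\alpha_2,\qquad\alpha_1\alpha_2=\frac{d}{dt}\alpha_1^2,\qquad\alpha_1^2=\frac{R^2}{2}-\frac{d}{dt}(\alpha_1\alpha_2).$$

Since $\dot A$ and $\dot B$ are $O(R)$, integration by parts gives

$$\ell(t)=-\frac1{200}\int_0^t\big(A+O(R)\big)R^2\,ds+O(1).$$

For the adjusted dynamics $A\ge1$, so $\ell\to-\infty$. For (3), $A\le-4/5$, so $\ell\to+\infty$. Almost every interior solution of (3) thus converges to $x^R$, and Theorem 1 completes the proof. ∎

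The two systems disagree because an ER player's step size responds to her payoffs with a lag. The lag has no effect on linear instability, but it can decide which equilibrium is selected.

Our method uses convergence to a point in order to obtain the estimate (8). Whether a criterion like Theorem 1 also governs paths that cycle or behave chaotically is a question we leave open.
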